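\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Law}{\operatorname{Law}}

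\title[Interpreting FCDNNs via RG without Invariance Assumptions]{Interpreting FCDNNs via RG on Polynomial Exponential Families without Invariance Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gong and Xia related the training of fully connected deep neural networks (FCDNNs) to the renormalization group (RG) for a rotation-invariant exponential family with $R$ couplings. They assume that the RG fixed point exists, and that the partition function and all connected correlation functions of the feature layer are invariant. We first reduce these assumptions to the convergence of $R$ correlation functions, of optimal order. We then remove them, by reading the couplings from the actual law of the feature layer under simulated annealing. With the loss of Gong and Xia, the renormalized couplings converge to the Gaussian fixed point of the scaling RG. Now let the error be measured by the Hamiltonian of the data, with weight decay, and let the last hidden layer be at least as wide as the training set. Then, for almost all labels, training follows the RG trajectory itself: every running coupling is reproduced with a relative error of the order of the learning rate. Convergence to the fixed point extends to polynomial Hamiltonians without symmetry and to non-Gaussian fixed points.
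\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description and method framework}

This paper concerns the proposal that a neural network renormalizes its data as it is trained. Gong and Xia gave the proposal a mathematical form, first for the one-dimensional Ising model \cite{XG} and then \cite{GX} for continuous data with density
\begin{equation}\label{eq:radial}
\frac{1}{\cZ(\theta)}\,\e^{-\cH_\theta(x)},\qquad \cH_\theta(x)=\sum_{r=1}^R\theta_r|x|^{2r},\qquad x\in\R^N,\quad \theta_1,\dots,\theta_R>0 .
\end{equation}
We keep their three steps.

Step 1 (canonical RG). Apply scale transformations to the Hamiltonian of the data, and find the limit $\theta^*$ of its couplings.

Step 2 (non-canonical RG). Attach to the feature layer at training time $t$ a Hamiltonian of the same form, with couplings $\tilde\theta^t$.

Step 3. Compare the two families of couplings.

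The main theorem of \cite{GX} states that $\tilde\theta^t\to\theta^*$ under simulated annealing. It has three hypotheses: the fixed point exists; the partition function of the feature layer is constant, after multiplication by a suitable factor $\e^{Ng(t)}$; and all of its infinitely many connected correlation functions are invariant. The couplings $\tilde\theta^t$ are constrained by these hypotheses and are not computed from the network. We ask how much of the hypotheses is needed, and whether training can be proved to produce the invariance.

\subsection{Physical principles and research objectives}

In Step 1 we use the transformations $\cH\mapsto\lambda^d\cH(\zeta_\lambda\,\cdot)$, where $\zeta_\lambda$ rescales the field and $\lambda^d$ accounts for the change of volume. The case $d=0$ is the transformation of \cite{GX}. We shall see that it leaves the couplings unchanged. For $d>0$ the couplings run as powers of $\lambda$. We treat both cases.

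In Step 2 we follow \cite{GX} in taking the random network parameters as the source of randomness, so that the feature layer is a random field on the training set. We define its \emph{effective Hamiltonian} as the member of the exponential family that best fits the law of this field, centred at the labels. The couplings are then determined by the training process, and the renormalization group equations (RGEs) become statements to be proved.

In Step 3 we identify $\lambda^d$ with the inverse temperature of the annealing. We can then compare trajectories as well as limits.

Our results are collected in the following theorem. The admissible Hamiltonians are described in Definition \ref{def:adm}. They include \eqref{eq:radial}, its multicritical versions, polynomials with no symmetry, and the massless lattice $\phi^4$ model.

\begin{theorem}\label{thm:main}
Let a sigmoid FCDNN be trained on $S$ distinct samples by simulated annealing, with the initial law and the learning rate $\eta_t\asymp1/\ln t$ of Section \ref{sec:dnn}. Let the data Hamiltonian $\cH_\theta$ be admissible.
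\begin{enumerate}
\item The canonical RG converges to a fixed point. For \eqref{eq:radial} it is $\theta$ if $d=0$, and $(\theta_1,0,\dots,0)$ if $d>0$.
\item For \eqref{eq:radial}, the conclusion of \cite{GX} holds as soon as $R$ connected correlation functions, one of each order $1,\dots,R$, converge to their initial values. The couplings converge at least as fast as these functions. The correlation functions of order less than $R$ do not determine the couplings.
\item For \eqref{eq:radial}, the loss of \cite{GX} and arbitrary widths, the effective Hamiltonian of the renormalized feature layer is $\theta_1|x|^2+O(\eta_t)$.
\item Use the loss \eqref{eq:E}, which measures the error by $\cH_\theta$, and let the last hidden layer have at least $S$ neurons. For almost all labels, the feature layer satisfies the RGEs with a vanishing remainder, and its renormalized effective Hamiltonian converges to the fixed point for $d>0$. If the lowest homogeneous part of $\cH_\theta$ is positive away from $0$, then the unrenormalized couplings, in units of the inverse temperature, satisfy
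\[
\tilde\theta^t=\theta+\tfrac12\eta_t\,a+o(\eta_t),
\]
where $a$ is given by \eqref{eq:q}. In that case they converge to the fixed point for $d=0$, and every nonzero running coupling for $d>0$ is reproduced up to a factor $1+O(\eta_t)$.
\end{enumerate}
Parts (3) and (4) assume nothing about the partition function or the correlation functions.
\end{theorem}

Parts (1) and (2) contain the theorem of \cite{GX}. Part (4) gives its conclusion without its hypotheses, for a different loss. Remark \ref{rem:nogo} shows that this conclusion cannot hold for every $\theta$ if the training procedure makes no use of $\theta$, and it gives a version in which $\theta$ is estimated from the inputs.

\subsection{Related works}

The comparison of deep learning with the RG goes back to Mehta and Schwab \cite{MS}. Apart from \cite{XG,GX}, the closest viewpoint is Bayesian renormalization \cite{BKS}, which relates inference to an inverse RG flow. It was applied in \cite{HKMS} to the couplings of the field theory of a network. Recent numerical studies of RG structure in trained networks include \cite{HR,CWW}. Defining effective couplings by minimizing a relative entropy is a standard device in coarse-graining \cite{Shell}.

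Convergence of annealing diffusions is classical \cite{HKS}, and our Lemma \ref{lem:sa} is an instance of Miclo's entropy method \cite{Miclo}. Gaussian fluctuations at a nondegenerate minimum are also known \cite{Marquez,Pelletier}, and part (3) translates that phenomenon into a statement about couplings. Non-Gaussian weak limits of Gibbs measures at isolated degenerate minima were obtained by Athreya and Hwang \cite{AH} and by Bras \cite{Bras}; we use their anisotropic scaling. Wang and Zhu \cite{WZ} determine which compact component of a singular set of minimizers is selected by annealing.

Part (4) does not follow from such limit theorems. The weights that fit the labels are not isolated and need not form a compact set. Moreover, the renormalized coupling of $|x|^{2r}$ in \eqref{eq:radial} has size $\eta_t^{r-1}$, so for $r\ge2$ it is invisible in a weak limit. We determine it with a small relative error.

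Two further tools come from elsewhere. Lemma \ref{lem:reg} uses a Sard theorem at infinity of the type proved in \cite{KOS,Ioffe}, together with Malliavin's integration by parts. Theorem \ref{thm:finite} uses the sign-change argument for Chebyshev systems \cite{KS}. Its bound $2s+1$ has a counterpart in the recovery of sparse nonnegative vectors \cite{DT}.

\subsection{Structure of the paper}

Section 2 fixes the network, the training algorithm and the RG, and proves two lemmas about the network. Section 3 carries out the three steps. The four parts of Theorem \ref{thm:main} are Lemma \ref{lem:can} and Theorems \ref{thm:finite}, \ref{thm:Q} and \ref{thm:E}. Section 4 lists what remains open.

\section{Backgrounds}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and the training set, but not on the time or the temperature.

\subsection{DNN: structure, data and training algorithm}\label{sec:dnn}

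The network has $L\ge1$ hidden layers of widths $H_1,\dots,H_L$, followed by a feature layer of width $M$. Each layer is an affine map followed by $f(z)=1/(1+\e^{-z})$ in every coordinate. The weights and biases form a vector $W\in\R^{N_p}$, and the feature layer output is $F(x;W)\in(0,1)^M$. Fix distinct inputs $x_1,\dots,x_S\in\R^N$ and put
\[
\Phi(W)=\big(F(x_k;W)\big)_{k=1}^S\in(0,1)^{D},\qquad D=MS .
\]
All derivatives of $f$ are bounded, so all derivatives of $\Phi$ grow at most polynomially. As in \cite{GX}, the labels $y=(y_1,\dots,y_S)$ are attainable: $y=\Phi(W^*)$ for some $W^*$.

Training is the diffusion
\begin{equation}\label{eq:sde}
dW^{(t)}=-\nabla\cL_t(W^{(t)})\,dt+\sqrt{\eta_t}\,dB^{(t)},\qquad \eta_t=2/\beta_t .
\end{equation}
We consider two losses. The first is that of \cite{GX}:
\begin{equation}\label{eq:Q}
\cL_t(W)=\cL(W)=\Lambda(W)+\tau|W-W^*|^2,\qquad \Lambda(W)=\frac1{2S}|\Phi(W)-y|^2 .\tag{Q}
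\end{equation}
The second measures the error by a polynomial Hamiltonian $\cH\ge0$. It uses weight decay towards the origin, and so needs no knowledge of $W^*$:
\begin{equation}\label{eq:E}
\cL_t(W)=\Lambda(W)+\frac{\tau}{\beta_t}|W|^2,\qquad \Lambda(W)=\sum_{k=1}^S\cH\big(F(x_k;W)-y_k\big).\tag{E}
\end{equation}
Here $\tau>0$. In both cases $0\le\Lambda\le K$ for some constant $K$. We fix $c_0>K$ and take
\[
\beta_t=c_0^{-1}\ln(\lfloor t\rfloor+3).
\]
The law of $W^{(0)}$ has a bounded density and a finite second moment.

Write $\beta_t\cL_t=\beta_tV+V_0$, where $(V,V_0)=(\cL,0)$ for \eqref{eq:Q} and $(V,V_0)=(\Lambda,\tau|W|^2)$ for \eqref{eq:E}. Let $\pi_\beta=\Xi(\beta)^{-1}\e^{-\beta V-V_0}dW$ be the corresponding probability measure.

\begin{lemma}\label{lem:sa}
For both losses, $\|\Law(W^{(t)})-\pi_{\beta_t}\|_{\mathrm{TV}}\le C\e^{-c\beta_t}$.
\end{lemma}

\begin{proof}
We use two standard facts. Let $U$ be the sum of $\frac\rho2|W-W_0|^2$ and a smooth function of oscillation at most $\omega$. The diffusion $dW=-\nabla U\,dt+\sqrt2\,dB$ does not explode, since $\e^{-U}$ is integrable \cite[Chapter 11]{Grig}. Its relative entropy with respect to the normalized measure $\e^{-U}dW$ decays at least as fast as $\exp(-2\rho\e^{-\omega}t)$, by the Gaussian logarithmic Sobolev inequality and the Holley--Stroock perturbation lemma \cite[Chapter 5]{BGL}.

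On $[n,n+1)$ the process \eqref{eq:sde} is such a diffusion, slowed down by the factor $\beta_n$. Hence $\Ent(\Law(W^{(t)})|\pi_{\beta_n})$ decays there at a rate of at least $4\tau\min(1,\beta_n^{-1})\e^{-K\beta_n}$. Fix $\gamma\in(K/c_0,1)$. For large $n$ this rate exceeds $2n^{-\gamma}$.

We next bound the cost of a change of temperature. Since $\Xi(\beta/2)\le2^{N_p/2}\e^{K\beta}\Xi(\beta)$, the entropy inequality gives, for every probability measure $\mu$ and every $\beta\ge\beta_0$,
\[
\int V\,d\mu\le\frac2\beta\Big(\Ent(\mu|\pi_\beta)+\ln\frac{\Xi(\beta/2)}{\Xi(\beta)}\Big)\le C\big(1+\Ent(\mu|\pi_\beta)\big).
\]
Since $\Xi$ is decreasing,
\[
\Ent(\mu|\pi_{\beta_{n+1}})\le\Ent(\mu|\pi_{\beta_n})+(\beta_{n+1}-\beta_n)\int V\,d\mu .
\]
Let $s_n=\Ent(\Law(W^{(n)})|\pi_{\beta_n})$. The assumption on $W^{(0)}$ gives $s_0<\infty$, so every $s_n$ is finite. For large $n$,
\[
s_{n+1}\le\Big(1+\frac Cn\Big)\e^{-2n^{-\gamma}}s_n+\frac Cn\le(1-n^{-\gamma})s_n+\frac Cn .
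\]
If $s_n\le C'n^{\gamma-1}$ with $C'\ge2C$, then $s_{n+1}\le C'(n^{\gamma-1}-\frac1{2n})\le C'(n+1)^{\gamma-1}$, for $n$ beyond a threshold independent of $C'$. Thus $s_n=O(n^{\gamma-1})$. Pinsker's inequality and $n+3=\e^{c_0\beta_n}$ finish the proof.
\end{proof}

Call $y$ \emph{regular} if the image under $\Phi$ of the Gaussian probability measure proportional to $\e^{-\tau|W|^2}dW$ has a smooth positive density near $y$. Sard's theorem alone does not show that regular labels are typical, because $\Phi$ is not proper.

\begin{lemma}\label{lem:reg}
If $H_L\ge S$, then every $y\in(0,1)^D$ is attainable, and Lebesgue almost every $y\in(0,1)^D$ is regular.
\end{lemma}

\begin{proof}
\emph{Attainability.} Choose a linear form that separates the inputs, and pass it through one neuron of each of the first $L-1$ layers. This produces distinct numbers $t_1,\dots,t_S$. The functions $b\mapsto f(t_k+b)$ are linearly independent, being rational functions of $\e^{-b}$ with distinct poles. So layer $L$ can be given biases $b_1,\dots,b_S$ for which the matrix $(f(t_k+b_i))_{k,i}$ is invertible. The weights of the feature layer are then found by solving linear systems.

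\emph{Size of the derivative at infinity.} Let $\sigma(W)=\min_{|v|=1}|\Phi'(W)^Tv|$, and for $\rho,\delta>0$ let
\[
Y_{\rho,\delta}=\Phi\big(\{W:|W|\le\rho,\ \sigma(W)\le\delta\}\big).
\]
We claim that $|Y_{\rho,\delta}|\le C\rho\delta$, with $C$ independent of $\rho$ and $\delta$.

The map $\Phi$ is definable in the real exponential field, which is o-minimal \cite{Wilkie}. We use three properties of such structures \cite{vdD}. A definable family of nonempty sets has a definable selection. A definable map on a subset of $\R^D$ is $C^1$ on an open subset of full measure in its domain. For a definable family of functions of one variable there is an $n_0$ such that each domain splits into at most $n_0$ points and intervals on which the function is monotone.

Select $w(y)$, definably in $(\rho,\delta,y)$, with $\Phi(w(y))=y$, $|w(y)|\le\rho$ and $\sigma(w(y))\le\delta$. Almost everywhere on $Y_{\rho,\delta}$ we have $\Phi'(w)w'=I$, and hence $\|w'\|\ge1/\delta$. On each line parallel to the $i$th axis, the integral of $|\partial_iw_j|$ is at most $2\rho n_0$. As $Y_{\rho,\delta}$ lies in the unit cube, Fubini's theorem gives $|Y_{\rho,\delta}|/\delta\le\int\|w'\|\le C\rho$. This proves the claim.

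Now put $\sigma_0(y)=\inf\{(1+|W|)^2\sigma(W):\Phi(W)=y\}$. The set $\{\sigma_0<\epsilon\}$ is contained in $\bigcup_{n\ge0}Y_{2^{n+1},\epsilon4^{-n}}$, which has measure at most $C\epsilon$. So $\sigma_0>0$ almost everywhere. Being definable, $\sigma_0$ is also continuous almost everywhere. Hence almost every $y$ has an open neighbourhood $O$ such that
\begin{equation}\label{eq:sigma}
\sigma(W)\ge c(1+|W|)^{-2}\qquad\text{on }\Phi^{-1}(O).
\end{equation}

\emph{Smoothness.} Let $X_1,\dots,X_D$ be the columns of $\Phi'^T(\Phi'\Phi'^T)^{-1}$. By \eqref{eq:sigma}, these vector fields and all their derivatives grow at most polynomially on $\Phi^{-1}(O)$. Let $G$ be a function with the same property, and let $\chi\in C_c^\infty(O)$. Since $X_i\cdot\nabla(\chi\circ\Phi)=(\partial_i\chi)\circ\Phi$, Gaussian integration by parts gives
\[
\EE\big[(\partial_i\chi)(\Phi)\,G\big]=\EE\big[\chi(\Phi)\,\big(2\tau G\,W\cdot X_i-\operatorname{div}(GX_i)\big)\big].
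\]
By iteration, $|\EE[(\partial^\alpha\chi)(\Phi)]|\le C_\alpha\|\chi\|_\infty$ for every $\alpha$. All distributional derivatives of the image measure are therefore measures on $O$, so it has a smooth density there. This density is positive near $y$, because $\Phi$ is a submersion at a preimage of $y$.
\end{proof}

\subsection{Renormalization group method: scale transformations}

Let $\cH$ be the energy density of a field $\varphi$ on $\R^d$. Substituting $\zeta_\lambda\varphi(\cdot/\lambda)$ for $\varphi$ in $\int\cH(\varphi)$ replaces $\cH$ by
\begin{equation}\label{eq:rg}
\cH_\lambda(x)=\lambda^d\,\cH(\zeta_\lambda x),\qquad\lambda\ge1;
\end{equation}
see \cite{ZJ} for background. We allow $\zeta_\lambda$ to be a positive definite matrix. The transformation of \cite{GX} is \eqref{eq:rg} with $d=0$ and the scalar $\zeta_\lambda=Z(\lambda)^{1/2}/\lambda$, subject to $\int\e^{-\cH_\lambda}=\int\e^{-\cH}$.

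We write $\PP_h$ for the probability measure proportional to $\e^{-h(x)}dx$. Correlation functions are moments, and connected correlation functions are cumulants. A random field satisfies the RGEs if its correlation functions, after the field is rescaled, differ from those of $\PP_{\cH_\lambda}$ by remainders that vanish as $\lambda\to\infty$.

\section{Method and results}

\subsection{Canonical renormalization}

\subsubsection{Data and transformation}

Let $\Gamma$ be a closed subgroup of $O(N)$. Let $\cV$ be the space of $\Gamma$-invariant polynomials of degree at most $2R$ that vanish at $0$, with any norm $\|\cdot\|$. Fix a basis $(T_j)$ of homogeneous polynomials and write $\cH_\theta=\sum_j\theta_jT_j$. For $\Gamma=O(N)$ we take $T_r=|x|^{2r}$. This family makes sense in every dimension, and on the feature layer we read it in dimension $M$. For other $\Gamma$, including the trivial group, we take $M=N$.

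\begin{definition}\label{def:adm}
A Hamiltonian $\cH\in\cV$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] Both $\cH$ and its homogeneous part of degree $2R$ are positive away from $0$.
\item[(A2)] In suitable orthonormal coordinates there is a matrix $\Delta=\operatorname{diag}(\Delta_i)>0$, commuting with $\Gamma$, such that every monomial $x^\alpha$ of $\cH$ has weight $\sum_i\alpha_i\Delta_i\ge1$. The sum $\cH^*$ of the terms of weight $1$ is positive away from $0$.
\end{enumerate}
\end{definition}

If the lowest homogeneous part of $\cH$ has degree $2m$ and is positive away from $0$, then (A2) holds with the scalar $\Delta=1/(2m)$. This covers \eqref{eq:radial}, and every polynomial satisfying (A1) with a nondegenerate Hessian at $0$. It also covers $\sum_{r\ge m}\theta_r|x|^{2r}$ with positive couplings, for which $\cH^*=\theta_m|x|^{2m}$.

A non-scalar example is the massless $\phi^4$ model on a connected graph with $N$ vertices:
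\[
\cH=\sum_{i\sim j}(x_i-x_j)^2+u\sum_ix_i^4,\qquad \cH^*=\sum_{i\sim j}(x_i-x_j)^2+uN\bar x^4 .
\]
Here $u>0$ and $\bar x$ is the mean of the $x_i$. The matrix $\Delta$ equals $1/4$ on constant vectors and $1/2$ on their orthogonal complement.

\subsubsection{The fixed points}

\begin{lemma}\label{lem:can}
Let $\cH=\cH_\theta$ be admissible.
\begin{enumerate}
\item[(a)] The transformation of \cite{GX} has $\zeta_\lambda=1$. Its fixed point exists and is $\theta^*=\theta$.
\item[(b)] Let $d>0$ and $\zeta_\lambda=\lambda^{-d\Delta}$. Then $\cH^*$ is fixed by \eqref{eq:rg}, $\cH_\lambda\to\cH^*$, and
\begin{equation}\label{eq:coercive}
\cH_\lambda(x)\ge c|x|^2\qquad(|x|\ge1,\ \lambda\ge1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\int\e^{-\cH(\zeta x)}dx=\zeta^{-N}\int\e^{-\cH}$.

In (b), a monomial of weight $w$ is multiplied by $\lambda^{d(1-w)}$, which gives the first two claims. Restricting $\cH^*$ to the axes shows that $1/(2R)\le\Delta_i\le1/2$.

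The function $b\,\cH(b^{-\Delta}v)$ is bounded below by some $c>0$ for $b>0$ and $|v|=1$. Indeed, it converges uniformly to $\cH^*(v)$ as $b\to\infty$, and it is positive and continuous. For $b\le1$ we use $|b^{-\Delta}v|\ge b^{-1/(2R)}$, together with the bound $\cH(u)\ge c|u|^{2R}$ for $|u|\ge1$, which follows from (A1).

If $|x|\ge1$, write $x=\rho^\Delta v$ with $|v|=1$ and $\rho\ge1$. Then $\rho\ge|x|^2$. With $b=\lambda^d/\rho$ we get $\cH_\lambda(x)=\rho\,b\,\cH(b^{-\Delta}v)\ge c|x|^2$.
\end{proof}

From now on $\cH_\lambda$ denotes the flow in (b), and training time corresponds to the scale
\[
\lambda_t=\beta_t^{1/d},\qquad\text{with field rescaling }\ \zeta_t=\beta_t^{-\Delta}.
\]

\subsection{Non-canonical renormalization and the correspondence relationship}

\subsubsection{Description of the non-canonical renormalization}

For a probability measure $\nu$ with bounded support and for $h\in\cV$, put
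\[
\Psi_\nu(h)=\int h\,d\nu+\ln\int\e^{-h(x)}dx\in(-\infty,\infty].
\]
When $\Psi_\nu$ has a unique minimizer, we denote it by $h[\nu]$. The \emph{effective Hamiltonian} of a random field $(\phi_1,\dots,\phi_S)$ is $h[\nu]$ for $\nu=\frac1S\sum_k\Law(\phi_k)$. Equivalently, among total energies of the form $\sum_kh(\phi_k)$ prescribed in \cite{GX}, it is the one of largest expected log-likelihood. If $\zeta$ is invertible and commutes with $\Gamma$, a change of variables shows that the field $(\zeta^{-1}\phi_k)$ has effective Hamiltonian $h[\nu]\circ\zeta$.

We apply this to the centred feature layer
\[
\phi_k^t=F(x_k;W^{(t)})-y_k,\qquad k=1,\dots,S .
\]
Fixed points such as $\theta_1|x|^2$ lie on the boundary of the set where $\Psi_\nu$ is finite when $R\ge2$, so the usual inverse function argument for exponential families does not apply. We use the following lemma instead.

\begin{lemma}\label{lem:stab}
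Let $h_0\in\cV$ satisfy $\|h_0\|\le C_0$ and $h_0(x)\ge|x|^2/C_0-C_0$. There is $c_1>0$, depending only on $C_0$ and $\cV$, with the following property. If
\[
\epsilon:=\sup_{v\in\cV,\ \|v\|=1}\Big|\int v\,d\nu-\int v\,d\PP_{h_0}\Big|<c_1,
\]
then $h[\nu]$ exists and $\|h[\nu]-h_0\|\le\epsilon/c_1$.
\end{lemma}

\begin{proof}
The moments of $\PP_{h_0}$ are bounded above, and its density on the unit ball is bounded below, in terms of $C_0$. Let $\|v\|\le1$ and $X=v-\int v\,d\PP_{h_0}$. The function $\e^{-X}-1+X$ is nonnegative. It is at least $cX^2$ on the unit ball, where $X$ is bounded. Since $\cV$ contains no nonzero constant,
\[
\int\e^{-X}d\PP_{h_0}=1+\int(\e^{-X}-1+X)\,d\PP_{h_0}\ge1+c\int_{|x|\le1}X^2dx\ge1+c\|v\|^2 .
\]
Therefore, for a suitable $c_1$,
\[
\Psi_\nu(h_0+v)-\Psi_\nu(h_0)=\int v\,d(\nu-\PP_{h_0})+\ln\int\e^{-X}d\PP_{h_0}\ge c_1\|v\|^2-\epsilon\|v\| .
\]
This is positive for $\epsilon/c_1<\|v\|\le1$. By Fatou's lemma $\Psi_\nu$ is lower semicontinuous. By H\"older's inequality it is convex, and strictly so where it is finite. It therefore has a unique minimizer, which lies within $\epsilon/c_1$ of $h_0$.
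\end{proof}

\subsubsection{The correspondence relationship under finitely many criteria}

In this subsection we use the definitions of \cite{GX} unchanged. Let $\cC=[0,\infty)^R\setminus\{0\}$ and $V_\vartheta(s)=\sum_{r=1}^R\vartheta_rs^{2r}$. The connected correlation functions that \cite{GX} attaches to couplings $\vartheta\in\cC$ are, up to sign, the cumulants of the probability measure
\[
\mu_\vartheta\propto\exp\Big(-\sum_{k=1}^SV_\vartheta(|\phi_k|)\Big)d\phi\qquad\text{on }\R_+^{MS}.
\]
Let $\cG_n(\vartheta)$ be the $n$th cumulant of the single coordinate $\phi_{11}$.

Fix $\theta^*\in\cC$. Call a real sequence $(e_0,\dots,e_R)$ \emph{allowed} if $e_r\ge0$ for each $r\ge1$ with $\theta_r^*=0$. Let $n^*$ be the largest number of sign changes of an allowed sequence, zeros being ignored. If all $\theta_r^*$ are positive, then $n^*=R$. If $s$ of them are positive, then $n^*\le2s+1$. In particular, $n^*\le3$ at the fixed points $\theta_m|x|^{2m}$, however large $R$ is.

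\begin{theorem}\label{thm:finite}
There are $\epsilon_0,C>0$ such that, for all $\vartheta\in\cC$,
\begin{equation}\label{eq:lip}
\epsilon:=\max_{1\le n\le n^*}|\cG_n(\vartheta)-\cG_n(\theta^*)|\le\epsilon_0\quad\Longrightarrow\quad|\vartheta-\theta^*|\le C\epsilon .
\end{equation}
The order $n^*$ is optimal: for some $\vartheta\in\cC\setminus\{\theta^*\}$, all cumulants of $\mu_\vartheta$ and $\mu_{\theta^*}$ of order less than $n^*$ agree.
\end{theorem}

\begin{proof}
Under $\mu_\vartheta$ the vectors $\phi_k$ are independent. The length of each has density $p_\vartheta(s)\propto s^{M-1}\e^{-V_\vartheta(s)}$, with moments $m_n(\vartheta)$. Its direction is independent of its length and uniform on the positive part of the sphere. So every cumulant of order at most $n$ is a function of $m_1,\dots,m_n$. Moreover, $\EE\phi_{11}^n$ is a fixed positive multiple of $m_n$. Hence $(\cG_1,\dots,\cG_n)$ and $(m_1,\dots,m_n)$ are polynomial functions of each other, and we may work with the $m_n$. By dominated convergence they are $C^1$ on $\cC$, up to the boundary, with
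\begin{equation}\label{eq:dm}
m_n'(\theta^*)e=-\int_0^\infty s^n\big(e_0+V_e(s)\big)p_{\theta^*}(s)\,ds,\qquad e_0:=-\int_0^\infty V_e\,p_{\theta^*}\,ds .
\end{equation}

We use the following observation three times.

$(*)$ \emph{Let $u\not\equiv0$ be continuous on $(0,\infty)$ and have the same sign as $e_0+V_e$ everywhere. If $\int_0^\infty s^ju\,ds=0$ for $0\le j\le n$, then $(e_0,\dots,e_R)$ has at least $n+1$ sign changes.}

Otherwise, by Descartes' rule, $u$ changes sign at no more than $n$ points. Let $\Pi$ be the monic polynomial with simple zeros at these points and no others. Then $\Pi u$ has constant sign and zero integral, which is impossible.

\emph{Uniqueness.} The function $p_{\theta^*}-p_\vartheta$ has the sign of $e_0+V_{\vartheta-\theta^*}$ for some constant $e_0$, and this coefficient sequence is allowed. By $(*)$, equality of $m_1,\dots,m_{n^*}$ at $\vartheta$ and $\theta^*$ forces $\vartheta=\theta^*$.

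\emph{Compactness.} Write $\vartheta_r=b^{2r}\omega_r$ with $b>0$, $\omega_r\ge0$ and $\sum\omega_r=1$. Then $m_1(\vartheta)=m_1(\omega)/b$, and $m_1$ is positive and continuous on the simplex. So if $m_1(\vartheta)$ stays in a compact subset of $(0,\infty)$, then $\vartheta$ stays in a compact subset of $\cC$.

\emph{The estimate.} If \eqref{eq:lip} fails for all $\epsilon_0$ and $C$, there are $\vartheta^i$ with errors $\epsilon_i\to0$ and $|\vartheta^i-\theta^*|>i\epsilon_i$. Compactness and uniqueness give $\vartheta^i\to\theta^*$. A subsequence of $(\vartheta^i-\theta^*)/|\vartheta^i-\theta^*|$ converges to a unit vector $e$ with $m_n'(\theta^*)e=0$ for $n\le n^*$. By \eqref{eq:dm} and $(*)$, the allowed sequence $(e_0,e)$ has $n^*+1$ sign changes or more. This is a contradiction.

\emph{Optimality.} Put $n=n^*$ and take an allowed sequence with $n$ sign changes. Its entry of index $0$ is nonzero, since otherwise a sign change could be added. Choose indices $0<r_1<\dots<r_n$ such that the entries of index $0,r_1,\dots,r_n$ alternate strictly. We vary only $\vartheta_{r_1},\dots,\vartheta_{r_n}$.

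The Jacobian of $(m_1,\dots,m_{n-1})$ at $\theta^*$ in these $n$ variables has a nonzero kernel. If $e\ne0$ lies in it, then $(*)$ shows that $e_0,e_{r_1},\dots,e_{r_n}$ are nonzero and alternate. A kernel of dimension two would contain a nonzero vector with a zero entry, so the Jacobian has full rank. Changing the sign of $e$ if necessary, its signs agree with those of the chosen sequence. Then $e_{r_i}>0$ whenever $\theta^*_{r_i}=0$.

Extend the $m_j$ to $C^1$ functions near $\theta^*$, by the reflection $m(-z)=2m(0)-m(z)$ in each coordinate that vanishes at $\theta^*$. The implicit function theorem gives a curve $\theta^*+ze+o(z)$ on which $m_1,\dots,m_{n-1}$ are constant. For small $z>0$ it lies in $\cC\setminus\{\theta^*\}$.
\end{proof}

\begin{remark}
In \cite{GX} one has $\tilde\theta^0=\theta$, and $\theta^*=\theta$ by Lemma \ref{lem:can}(a). The invariance assumed there implies $\cG_n(\tilde\theta^t)\to\cG_n(\theta)$ for all $n$. Theorem \ref{thm:finite} needs this only for $n\le R$, and it does not use the partition function. It also proves that $\lim\tilde\theta^t$ exists. In \cite{GX} existence is inferred from the convergence of one linear combination of the couplings, which is not sufficient when $R\ge2$.
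\end{remark}

\subsubsection{The correspondence relationship without invariance assumptions}

The training process played no part in Theorem \ref{thm:finite}: the correlation hypothesis alone fixes the couplings. We now derive the correspondence from \eqref{eq:sde}.

We begin with the data and the loss of \cite{GX}. Let $J_k=\partial_WF(x_k;W^*)$ and
\[
Q=\nabla^2\cL(W^*)=\frac1S\sum_kJ_k^TJ_k+2\tau I,\qquad G_k=\big(2\theta_1J_kQ^{-1}J_k^T\big)^{-1/2}.
\]
The derivatives in the biases of the feature layer form an invertible diagonal block of $J_k$, so $G_k$ is well defined for all widths. It is the field renormalization that matches the two-point function.

\begin{theorem}\label{thm:Q}
Take the data \eqref{eq:radial} and the loss \eqref{eq:Q}, and let $\psi_k^t=\beta_t^{1/2}G_k\phi_k^t$. For each $k$, every correlation function of $\psi_k^t$ differs from that of $\PP_{\cH_{\lambda_t}}$ by $O(\eta_t^{1/2})$. For large $t$ the effective Hamiltonian of $(\psi_k^t)$ exists, and its couplings are
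\[
(\theta_1,0,\dots,0)+O(\eta_t).
\]
\end{theorem}

\begin{proof}
Write $\beta=\beta_t$ and $\epsilon=\beta^{-1/2}$. Since $|\psi_k^t|\le C\beta^{1/2}$, Lemma \ref{lem:sa} lets us compute each moment under $\pi_\beta$, with an error $O(\e^{-c\beta})$. Substitute $W=W^*+\epsilon\xi$. The field and the energy become
\begin{align*}
\psi_k(\epsilon,\xi)&=G_k\int_0^1\partial_WF(x_k;W^*+s\epsilon\xi)\,\xi\,ds,\\
\ell(\epsilon,\xi)&=\epsilon^{-2}\cL(W^*+\epsilon\xi)=\int_0^1(1-s)\,\xi^T\nabla^2\cL(W^*+s\epsilon\xi)\,\xi\,ds .
\end{align*}
These are smooth in $\epsilon\in[-1,1]$, with derivatives bounded by polynomials in $\xi$, and $\ell\ge\tau|\xi|^2$. So for every polynomial $v$ the ratio
\[
I_v(\epsilon)=\int v(\psi_k(\epsilon,\xi))\,\e^{-\ell(\epsilon,\xi)}d\xi\Big/\int\e^{-\ell(\epsilon,\xi)}d\xi
\]
is smooth on $[-1,1]$. At $\epsilon=0$, the vector $\xi$ is centred Gaussian with covariance $Q^{-1}$. Then $\psi_k=G_kJ_k\xi$ has law $\PP_{\cH^*}$, where $\cH^*=\theta_1|x|^2$. Thus $I_v(\epsilon)=\int v\,d\PP_{\cH^*}+O(\epsilon)$. Also $\cH_{\lambda_t}\ge\cH^*$ and $\|\cH_{\lambda_t}-\cH^*\|=O(\epsilon^2)$, so the moments of these two Gibbs measures differ by $O(\epsilon^2)$. This proves the first claim.

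Under $(\epsilon,\xi)\mapsto(-\epsilon,-\xi)$, the field changes sign and $\ell$ is unchanged. Every $v\in\cV$ is even, so $I_v$ is even and $I_v(\epsilon)=I_v(0)+O(\epsilon^2)$. Lemma \ref{lem:stab} with $h_0=\cH^*$ gives the second claim.
\end{proof}

In this theorem the value $\theta_1$ comes from the normalization of the field. The substance is that all higher couplings vanish in the limit, as they do under the canonical RG. The loss \eqref{eq:Q} always produces a Gaussian limit. To reach the other fixed points, and to follow the trajectory, we use \eqref{eq:E}.

Let $y$ be regular, and let $p(\phi_1,\dots,\phi_S)$ be the density near $0$ of $\Phi(W)-y$ under the Gaussian measure of Section \ref{sec:dnn}. With $dg$ the Haar probability measure on $\Gamma$, define
\begin{equation}\label{eq:q}
\begin{split}
q(u)&=\frac1S\sum_{k=1}^S\int_\Gamma p(0,\dots,gu,\dots,0)\,dg\qquad(gu\text{ in position }k),\\
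A&=\sum_ja_jT_j=\text{the Taylor polynomial of degree $2R$ of }-\ln\frac{q(u)}{q(0)} .
\end{split}
\end{equation}
The polynomial $A$ lies in $\cV$ and does not depend on $\theta$.

\begin{theorem}\label{thm:E}
Let $\cH=\cH_\theta$ be admissible, let $y$ be regular, and use the loss \eqref{eq:E}. Put $\psi_k^t=\zeta_t^{-1}\phi_k^t$.
\begin{enumerate}
\item[(a)] The joint law of $(\psi_1^t,\dots,\psi_S^t)$ differs from $\PP_{\cH_{\lambda_t}}^{\otimes S}$ by $O(\|\zeta_t\|)$, both in total variation and in every correlation function, connected or not.
\item[(b)] For large $t$ the effective Hamiltonian $\tilde\cH_t$ of $(\psi_k^t)$ exists. There are $A_t\in\cV$ with $A_t\to A$ such that
\begin{equation}\label{eq:flow}
\tilde\cH_t=\cH_{\lambda_t}+A_t\circ\zeta_t+O\big(\|\zeta_t\|^{2R+1}\big).
\end{equation}
In particular, $\tilde\cH_t\to\cH^*$.
\item[(c)] Write the effective Hamiltonian of $(\phi_k^t)$ as $\beta_t\cH_{\tilde\theta^t}$. If $\Delta$ is a scalar, then
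\[
\tilde\theta^t=\theta+\tfrac12\eta_t\,a+o(\eta_t).
\]
In that case, whenever $\theta_j\ne0$, the ratio of the coefficients of $T_j$ in $\tilde\cH_t$ and in $\cH_{\lambda_t}$ is $1+\eta_ta_j/(2\theta_j)+o(\eta_t)$.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:reg}, the theorem applies to almost all labels when $H_L\ge S$.

\begin{proof}
Write $\beta,\zeta,\lambda$ for $\beta_t,\zeta_t,\lambda_t$, and let $t$ be large. Choose a closed ball $\cB\subset\R^M$ centred at $0$ such that $p$ is smooth and positive on a neighbourhood of $\cB^S$.

\emph{Localization.} Under $\pi_\beta$, the law of $\phi=\Phi(W)-y$ is its law under the Gaussian measure, reweighted by $\exp(-\beta\sum_k\cH(\phi_k))$. The normalizing constant is at least $c\beta^{-D}$, as one sees by integrating over $|\phi|\le1/\beta$. Outside $\cB^S$ the weight is at most $\e^{-c\beta}$, by (A1). Together with Lemma \ref{lem:sa}, this shows that $\Law(\phi^t)$ is within $C\e^{-c\beta}$ in total variation of the probability measure
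\begin{equation}\label{eq:local}
\varrho_\beta\propto\mathbf 1_{\cB^S}(\phi)\,p(\phi)\prod_k\e^{-\beta\cH(\phi_k)}\,d\phi .
\end{equation}
Both laws have uniformly bounded support, and $\|\zeta^{-1}\|\le\beta^{1/2}$. So replacing $\Law(\phi^t)$ by $\varrho_\beta$ changes each moment of $\psi^t$ by less than any power of $\|\zeta\|$. We make this replacement in all moment computations below.

\emph{Proof of (a).} By \eqref{eq:local}, the law of $\psi$ is proportional to $(1+E)\,\PP_{\cH_\lambda}^{\otimes S}$, where
\[
1+E(\psi)=\mathbf 1_{\cB^S}(\zeta\psi)\,p(\zeta\psi)/p(0).
\]
Thus $|E(\psi)|\le C\|\zeta\|\,|\psi|$ for all $\psi$. By Lemma \ref{lem:can}(b), each moment of $\PP_{\cH_\lambda}$ is bounded uniformly in $\lambda$. This gives the bounds on the total variation and on the moments. Cumulants are polynomials in the moments, so (a) follows.

\emph{Proof of (b).} The error in (a) can be far larger than the couplings that we want to compute. We therefore absorb the Taylor expansion of $p$ into the Hamiltonian before applying Lemma \ref{lem:stab}.

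Let $\kappa_\beta$ be the probability measure proportional to $\mathbf 1_\cB\e^{-\beta\cH}du$, and set
\[
q_\beta(u)=\frac1S\sum_{k=1}^S\int_\Gamma\int p(\phi_1,\dots,\phi_{k-1},gu,\phi_{k+1},\dots,\phi_S)\prod_{l\ne k}\kappa_\beta(d\phi_l)\,dg .
\]
Average the $S$ marginals of $\varrho_\beta$, and then average over $\Gamma$. The marginals share the normalizing constant $\int p\,d\kappa_\beta^{\otimes S}$, and $\kappa_\beta$ is $\Gamma$-invariant. So the result is the probability measure $\bar\nu_\beta\propto q_\beta\kappa_\beta$. Averaging over $\Gamma$ does not change the integrals of elements of $\cV$.

By (A1), $\kappa_\beta$ converges weakly to the point mass at $0$. Hence $q_\beta\to q$ in $C^{2R+1}(\cB)$, and $q_\beta\ge c$ on $\cB$. Let $A_t$ be the Taylor polynomial of degree $2R$ of $-\ln(q_\beta/q_\beta(0))$. It lies in $\cV$ because $q_\beta$ is $\Gamma$-invariant, and $A_t\to A$. By Taylor's theorem,
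\begin{equation}\label{eq:taylor}
\mathbf 1_\cB(u)\,\frac{q_\beta(u)}{q_\beta(0)}=\e^{-A_t(u)}\big(1+E_\beta(u)\big),\qquad|E_\beta(u)|\le C|u|^{2R+1}.
\end{equation}
The bound holds on all of $\R^M$, since $E_\beta=-1$ outside $\cB$.

Put $h_0=\cH_\lambda+A_t\circ\zeta\in\cV$. Then $h_0\to\cH^*$. By (A1) we have $|A_t|\le C(1+\mathcal{H})$, and $\cH\circ\zeta=\cH_\lambda/\beta$. Hence, by \eqref{eq:coercive},
\[
h_0(x)\ge(1-C/\beta)\,\cH_\lambda(x)-C\ge c|x|^2-C .
\]
So $h_0$ satisfies the hypotheses of Lemma \ref{lem:stab} with $C_0$ independent of $t$, and each moment of $\PP_{h_0}$ is bounded uniformly in $t$. By \eqref{eq:taylor}, the image of $\bar\nu_\beta$ under $\zeta^{-1}$ is proportional to $(1+E_\beta(\zeta x))\,\PP_{h_0}(dx)$. Consequently
\[
\Big|\frac1S\sum_k\EE\,v(\psi_k^t)-\int v\,d\PP_{h_0}\Big|\le C\|\zeta\|^{2R+1}\|v\|\qquad(v\in\cV).
\]
Lemma \ref{lem:stab} now gives \eqref{eq:flow}.

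\emph{Proof of (c).} We have $\tilde\cH_t=\beta\cH_{\tilde\theta^t}\circ\zeta$, so \eqref{eq:flow} reads
\[
\big(\beta\cH_{\tilde\theta^t}-\beta\cH_\theta-A_t\big)\circ\zeta=O(\zeta^{2R+1}),
\]
where $\zeta$ is now a scalar. Composition with $\zeta$ multiplies the coefficient of $T_j$ by $\zeta^{\deg T_j}\ge\zeta^{2R}$. Hence $\beta\cH_{\tilde\theta^t}-\beta\cH_\theta-A_t=O(\zeta)$, and so $\beta(\tilde\theta^t-\theta)\to a$. Since $1/\beta=\eta_t/2$, this is the first claim. The ratio in the second claim equals $\tilde\theta_j^t/\theta_j$.
\end{proof}

For the data of \cite{GX}, the limiting relations assumed there now follow from the training process.

\begin{corollary}
Take the data \eqref{eq:radial} in Theorem \ref{thm:E}. Then $\tilde\theta^t$ converges to the fixed point $\theta^*=\theta$ of \cite{GX}, and every cumulant of $\mu_{\tilde\theta^t}$ differs from that of $\mu_\theta$ by $O(\eta_t)$. The coefficient of $|x|^{2r}$ in $\tilde\cH_t$ is
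\[
\theta_r\,\lambda_t^{-d(r-1)}\big(1+O(\eta_t)\big),\qquad r=1,\dots,R .
\]
If $g(t)$ is defined for large $t$ by $\EE\exp\big(Ng(t)-\sum_k\cH_{\tilde\theta^t}(F(x_k;W^{(t)}))\big)=\cZ(\theta)$, then
\[
Ng(t)\to\ln\cZ(\theta)+\sum_k\cH_{\theta}(y_k),
\]
which is the limit prescribed in \cite{GX}.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:E}(c) with $\Delta=1/2$. The cumulants of $\mu_\vartheta$ are $C^1$ near $\theta$. By Theorem \ref{thm:E}(a), $F(x_k;W^{(t)})\to y_k$ in probability, so the last claim follows by bounded convergence.
\end{proof}

\begin{remark}\label{rem:nogo}
In Theorem \ref{thm:E} the couplings reach the network through the loss. Some such dependence is unavoidable. Suppose that the labels, the loss and the initial law are chosen from the inputs by a measurable rule that does not involve $\theta$. Any limiting couplings computed from the law of the training process are then a function of $(x_1,\dots,x_S)$. The measures $\PP_{\cH_\theta}^{\otimes S}$ are mutually absolutely continuous, so this function can equal $\theta$ almost surely for at most one $\theta$.

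An approximate version needs no knowledge of $\theta$. Let the inputs be independent samples from \eqref{eq:radial}, and define $\hat\theta$ by $\cH_{\hat\theta}=h[\frac1S\sum_k\delta_{x_k}]$. By Chebyshev's inequality and Lemma \ref{lem:stab} in dimension $N$, there is $C=C(\theta,N)$ such that the following holds whenever $\delta S\ge C$. With probability at least $1-\delta$, the vector $\hat\theta$ exists, is positive, and satisfies $|\hat\theta-\theta|\le C(\delta S)^{-1/2}$. Training with $\cH_{\hat\theta}$ in \eqref{eq:E} and regular labels then gives $\tilde\theta^t\to\hat\theta$.
\end{remark}

\section{Conclusion and future works}

The infinitely many invariance conditions of \cite{GX} can be replaced by $R$ of them. If the couplings are read from the law of the feature layer, none is needed, and annealing drives the feature layer to a fixed point of the scaling RG. For a loss adapted to the data, the fixed point may be non-Gaussian. When the scaling is scalar, the exponent and the amplitude of every nonzero running coupling also agree with those of the canonical flow. Three questions remain.

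(1) As in \cite{GX}, the canonical RG used here rescales the field and does not integrate out fluctuations. Fixed points of Wilson--Fisher type are outside its scope.

(2) The network and the training set are fixed as $t\to\infty$. It would be useful to know how the constants depend on them, and whether the results hold for discrete-time algorithms or faster cooling.

(3) Admissible Hamiltonians have a single minimum. Data with broken symmetry would need a larger family of effective Hamiltonians.

\end{document}
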